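\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Xcal}{\mathcal X}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Memory Needed for Online Estimation of Quantile Association Curves on Estimated Percentile Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

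\begin{abstract}
When responses are expressed as age-specific percentiles, new participants change the percentiles of earlier ones. We determine, up to logarithmic factors, how accurately a quantile association curve on this scale can be estimated in one pass over $n$ independent participants with $m$ bits of memory, for $m$ above a power of $\log n$. We assume regular Lipschitz densities, and that the reference centile chart and the score representer have smoothness $s$ in age and $\nu\ge2$ in rank, with $\kappa=1/s+1/\nu<2$. For a curve of smoothness $r\ge s$, the minimax error is
\[
n^{-r/(2r+1)}+m^{-r}+(nm)^{-2r/\{(3+\kappa)r+2\}}.
\]
For a curve in a fixed spline space it is $n^{-1/2}+(nm)^{-2/(3+\kappa)}$. The lower bounds already hold with one predictor and an intercept. The estimator fits and discards randomly chosen pieces of the chart, so it need not store an accurate chart. For a fixed spline space and a fixed number of responses, it gives consistent online grouping and valid pointwise intervals with the full-data influence function. This takes only polylogarithmic memory when $\kappa\le1$, which includes $s=\nu=2$. When $\kappa>1$, root-$n$ accuracy requires polynomial memory.
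\end{abstract}

\section{Introduction}

Biobanks recruit participants over many years, and their analyses are repeated as the cohort grows. Traits measured in different units are often compared through their percentiles among people of the same age. These percentiles are estimated from the cohort itself. Each new participant therefore changes the responses that earlier participants contribute to the analysis.

\citet{wmw} developed quantile regression on this scale. They estimate age-varying association curves, group the responses that share a curve, and correct their intervals for the estimation of the percentiles. Their procedure uses all records at once. They leave open whether the curves, the groups, and the intervals can be updated online.

An online procedure that may keep every record can simply refit, so the substance of the question is how much must be kept. A natural answer is the reference centile chart. The usual two-stage analysis needs this chart to accuracy $n^{-1/4}$. If the chart has smoothness $s$ in age and $\nu$ in rank, storing it to that accuracy takes about $n^{\kappa/4}$ bits, where $\kappa=1/s+1/\nu$ is its entropy exponent \citep{kt}.

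We show that much less is needed, and we find how much. Our assumptions are regular Lipschitz densities, $\nu\ge2$, $\kappa<2$, and a score representer as smooth as the chart. For curves in a fixed spline space, root-$n$ accuracy takes $n^{(\kappa-1)_+/4}$ bits, up to logarithmic factors. With this memory and a fixed number of responses, one can also recover the groups and reproduce the full-data estimator to first order. For nonparametric curves that are at least as smooth in age as the chart, we obtain the whole trade-off between memory and accuracy, both at a point and in integrated error, again up to logarithmic factors. The lower bounds apply to every one-pass procedure and hold within the correctly specified model.

Related work on quantile regression with limited storage includes \citet{clz}, \citet{wlww}, and \citet{zhan}. There the response is observed, and no chart has to be learned. \citet{ql} determine the memory needed for one-pass nonparametric regression. Our term $m^{-r}$ is the same cost of storing the answer, whereas the term involving $nm$ is the cost of the unknown percentiles. Our estimator uses the multilevel Monte Carlo principle \citep{heinrich,giles} and the second-order bias of series plug-in estimators \citep{newey,nr}. Memory lower bounds for testing uniformity were proved by \citet{dgkr} and \citet{ll}. Those results compare a mixture with a single null law. In our problem the null law also has many hidden parameters, and each of them is easy to learn. We handle this with a hybrid argument based on posterior means over dyadic time blocks. It draws on streaming hybrids \citep{dinur}, information contraction for correlated data \citep{hlps}, and stopped Hellinger processes \citep{kls}.

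Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} states its expansion, the minimax rates, and the result on grouping and inference. Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material that follows the references.

\section{One-Pass Estimation on the Percentile Scale}
\label{sec:method}

We first treat one response. Throughout, $L=\log n$, and $C$ denotes a sufficiently large constant. The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on fixed model constants. The tuning may use those constants.

\subsection{Target and Memory Model}

The observations $O_i=(Y_i,Z_i,T_i)$ are independent and identically distributed, with response $Y\in[0,1]$, covariates $Z\in\R^p$, and age $T\in[0,1]$. Let $F(y\mid t)$ be the distribution function of $Y$ given $T=t$. Its inverse $q(v,t)$ is the \emph{centile chart}. With $R=F(Y\mid T)$ and a fixed $\tau\in(0,1)$, the model is
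\begin{equation}
\label{eq:model}
\Pp\{R\le Z^\top\alpha(T)\mid Z,T\}=\tau .
\end{equation}
The model of \citet{wmw} is the case in which only one component of $\alpha$ varies with age. The curve takes values in a known closed ball $\Theta$. For $\theta\in\Theta$, the index $Z^\top\theta$ lies in a known closed interval $\Vcal\subset(0,1)$.

An \emph{$m$-bit estimator} keeps a state in $\{0,1\}^m$. When $O_i$ arrives, it replaces the state by an arbitrary randomized function of the state, $O_i$, $i$, and $n$. Its output is computed from the final state. Only the memory carried between arrivals is counted.

We fit $\alpha(t)$ by $B(t)\vt$ on an interval $\Wcal$ of length $h$. Here $B$ is a known bounded matrix function of fixed size, and the eigenvalues of $h^{-1}\int_\Wcal B^\top B$ are bounded away from zero. The interval consists of a fixed number of pieces of length of order $h$, on each of which $B$ is a polynomial of fixed degree. The two examples are a fixed spline basis with $h=1$ and a rescaled local polynomial basis with $h\to0$.

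Put $D=B(T)^\top Z\one(T\in\Wcal)$ and $\Theta_B=\{\vt:B(t)\vt\in\Theta\text{ for all }t\in\Wcal\}$. For $\vt\in\Theta_B$, write $V=D^\top\vt$. The population score is
\[
\Psi(\vt)=h^{-1}\E\bigl[D\{\one(R\le V)-\tau\}\bigr].
\]
For $T\in\Wcal$, the event $R\le V$ is the event $Y\le q(V,T)$. Our task is to evaluate $\Psi$ without storing $q$.

\subsection{Local Centile Fits}

We use the following \emph{pilot routine} twice. Its inputs are an accuracy $\delta$ and noisy evaluations $\widehat g$ of a map $g$ on a compact convex set. Each evaluation uses new observations. The routine takes $\lceil C^3L\rceil$ projected steps $x\leftarrow x-\widehat g(x)/C$ and returns the last point $x_0$. It then estimates the Jacobian at $x_0$ by forward differences with step $\delta^{1/2}$. It returns the nearest symmetric matrix $\widehat H$ with eigenvalues in $[1/C,C]$.

For each level $j\ge0$, set
\[
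\ve_j=2^{-j},\qquad w_j=\ve_j^{1/\nu},\qquad d_j=\min(h,\ve_j^{1/s}).
\]
By repeatedly halving $\Vcal$ and the pieces of $\Wcal$, form nested partitions of $\Vcal\times\Wcal$. Level $j$ has $k_j$ rectangular cells, with sides of order $w_j$ and $d_j$. Its batch length $N_j$ is the smallest power of two that is at least $L^2/(\ve_j^2d_j)$.

For a cell $Q=U\times I$ of area $|Q|$, let $e(v,t)$ list the monomials up to a sufficiently large fixed degree, in coordinates that map $Q$ to $[-1,1]^2$. The first entry is the constant one. We restrict the coefficient vector $x$ to the $\ell_1$ ball of radius $1/2$ about $(1/2,0,\ldots,0)$, so that $0\le e^\top x\le1$ on $Q$. Define
\[
\xi_Q(O;x)=\frac{\one(T\in I)}{|Q|}\int_U e(v,T)\bigl[\one\{Y\le e(v,T)^\top x\}-v\bigr]\dd v .
\]
An evaluation $\widehat g(x)$ is the mean of $\xi_Q(O;x)$ over one batch. A \emph{level-$j$ fit} runs the pilot routine with $\delta=C\ve_j$. It then takes two projected Newton steps $x_i=x_{i-1}-\widehat H^{-1}\widehat g(x_{i-1})$, each on a new batch, and returns $\widehat q_Q=e^\top x_2$. A fit lasts $O(L)$ batches and stores $O(1)$ numbers.

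\subsection{Multilevel Score Evaluation}

Let $m_0=\lfloor m/(CL^3)\rfloor$. Fix $\gamma$ with $1/4<\gamma<s/(2s+1)$, which is possible when $\kappa<2$. The finest level $j_1$ is the largest $j$ with
\[
\ve_j\ge\max\{(nm_0)^{-1/(3+\kappa)},\,(nh)^{-\gamma}\}.
\]
The base level $j_0$ is the largest $j\le j_1$ with $k_j\le m_0$.

Levels $j_0,\ldots,j_1$ run in parallel on the same stream. Level $j$ cuts the stream into batches of length $N_j$ and starts a new \emph{round} at every batch. A round fits some cells, uses the next batch for scoring, and discards its fits. The score of a fit is the mean, over the scoring batch, of
\[
h^{-1}D\,\one\{(V,T)\in Q\}\bigl[\one\{Y\le\widehat q_Q(V,T)\}-\tau\bigr].
\]

A base round fits all cells of level $j_0$ and returns the sum of their scores.

A round at level $j>j_0$ draws $m_0$ cells of level $j-1$, uniformly and with replacement. For each drawn cell, it makes level-$j$ fits of the children. It also makes $N_j/N_{j-1}$ level-$(j-1)$ fits of the cell itself. These share their earlier steps, which use the first $N_{j-1}$ observations of each batch. Their last Newton steps use the disjoint sub-batches of the children's last Newton batch. The round subtracts the average score of these fits from the total score of the children. It sums the differences over the draws and multiplies by $k_{j-1}/m_0$.

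The estimate $\widehat\Psi(\vt)$ is the sum over levels of the average output of the completed rounds.

\subsection{Coefficient Estimation}

Let $\beta$ be a known bound on the error of approximating $\alpha$ by $B\vt$ on $\Wcal$. Apply the pilot routine to $\Psi$ on $\Theta_B$, with
\begin{equation}
\label{eq:delta}
\delta=L^{14}\{(nh)^{-1/2}+\ve_{j_1}^2+\beta\}.
\end{equation}
Each evaluation is the coordinatewise median of $\lceil L^2\rceil$ consecutive runs of $\widehat\Psi$, each on $\lfloor n/L^8\rfloor$ observations. This uses $O(n/L^5)$ observations and returns a point $\widetilde\vt$ and a matrix $\widehat A$. Compute $\widehat\Psi(\widetilde\vt)$ on the rest of the stream. The estimator $\widehat\vt$ is the projection of $\widetilde\vt-\widehat A^{-1}\widehat\Psi(\widetilde\vt)$ onto $\Theta_B$.

\section{Minimax Rates, Grouping, and Pointwise Inference}
\label{sec:theory}

Fix $\nu\ge2$ and $s>0$ with $\kappa=1/s+1/\nu<2$, and fix a constant $C_0$. Let $\mathcal H$ contain the functions on $\Vcal\times[0,1]$ whose H\"older norms of order $\nu$ in $v$ and of order $s$ in $t$ are at most $C_0$, uniformly in the other variable.

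\begin{description}
\item[C1.] The density of $T$ and the density $f(y\mid t)$ of $Y$ given $T$ lie in $[1/C_0,C_0]$ on $[0,1]$. The latter is $C_0$-Lipschitz in $y$, and $q\in\mathcal H$.
\item[C2.] We have $|Z|\le C_0$, and $\alpha(t)$ is at distance at least $1/C_0$ from the boundary of $\Theta$. The density $b(v\mid Z,T)$ of $R$ given $(Z,T)$ is at most $C_0$ and is $C_0$-Lipschitz in $v$. For $\theta\in\Theta$, the eigenvalues of $\E\{ZZ^\top b(Z^\top\theta\mid Z,T)\mid T\}$ are at least $1/C_0$.
\item[C3.] For $\theta\in\Theta$, the index $Z^\top\theta$ has a density $\pi_\theta(v\mid t)\le C_0$ given $T=t$. The score representer
\[
\lambda(v,t;\theta)=\pi_\theta(v\mid t)\,\E\{Zb(v\mid Z,T)\mid Z^\top\theta=v,T=t\}
\]
is $C_0$-Lipschitz in $\theta$. The components of $\lambda_0(v,t)=\lambda\{v,t;\alpha(t)\}$ belong to $\mathcal H$.
\end{description}

\subsection{Coefficient Expansion under a Memory Limit}

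Define $A=h^{-1}\E[DD^\top b\{Z^\top\alpha(T)\mid Z,T\}]$ and
\[
\Phi(O)=\frac{\one(T\in\Wcal)}{h}B(T)^\top\left(Z\bigl[\tau-\one\{R\le Z^\top\alpha(T)\}\bigr]+\int_\Vcal\lambda_0(v,T)\{\one(R\le v)-v\}\dd v\right).
\]
This is the oracle score plus the rank-estimation correction of \citet{wmw}. It has mean zero and second moment $O(1/h)$.

\begin{theorem}[One-pass expansion]
\label{thm:expansion}
Assume \eqref{eq:model} and C1--C3, and fix $c_1>0$. There is a constant $c$ with the following property. Suppose $nh\ge n^{c_1}$, $m\ge L^c$, and $\sup_{t\in\Wcal}|\alpha(t)-B(t)\vt^\circ|\le\beta\le L^{-c}$ for some $\vt^\circ$. Then, for large $n$, $\widehat\vt$ is an $m$-bit estimator and
\[
\E\Bigl|\widehat\vt-\vt^\circ-\frac1n\sum_{i=1}^nA^{-1}\Phi(O_i)\Bigr|^2
\lesssim L^c\bigl\{\beta^2+(nm)^{-4/(3+\kappa)}\bigr\}+\frac1{nhL^4}.
\]
If $\beta=0$, then also $\widehat A-A\to0$ in probability.
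\end{theorem}

\begin{remark}[Origin of the exponent]
Take $h=1$. A chart of accuracy $\ve$ has $\ve^{-\kappa}$ cells and leaves a bias of order $\ve^2$. The last refinement of the chart changes the indicator in the score for only a fraction $\ve$ of participants. Following $m$ cells at a time therefore estimates its effect with variance about $\ve^{1-\kappa}/(nm)$. Equating this with $\ve^4$ gives the exponent.
\end{remark}

\subsection{Minimax Trade-off between Memory and Accuracy}

For $r\ge s$, let $\mathcal P_r$ contain the laws satisfying \eqref{eq:model} and C1--C3 for which $\alpha$ has H\"older norm of order $r$ at most $C_0$. For a fixed spline basis $B$ on $[0,1]$ whose span contains the constant curves, let $\mathcal P_B$ contain the laws satisfying \eqref{eq:model} and C1--C3 with $\alpha$ in that span.

We consider the smallest worst-case root mean squared error among all $m$-bit estimators. Denote it by $\mathcal R_{\rm curve}$ for $L_2[0,1]$ loss over $\mathcal P_r$, by $\mathcal R_{\rm point}$ for the value at a fixed $t_0\in(0,1)$ over $\mathcal P_r$, and by $\mathcal R_{\rm spline}$ for $L_2[0,1]$ loss over $\mathcal P_B$.

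\begin{theorem}[Minimax rates]
\label{thm:minimax}
Let $\nu\ge2$, $\kappa<2$, and $r\ge s$. There is a constant $c$ such that, for large $n$ and all $m\ge L^c$,
\begin{align*}
\mathcal R_{\rm curve}&\le L^c\bigl[n^{-r/(2r+1)}+m^{-r}+(nm)^{-2r/\{(3+\kappa)r+2\}}\bigr],\\
\mathcal R_{\rm point}&\le L^c\bigl[n^{-r/(2r+1)}+(nm)^{-2/(3+\kappa)}\bigr],\\
\mathcal R_{\rm spline}&\le L^c\bigl[n^{-1/2}+(nm)^{-2/(3+\kappa)}\bigr].
\end{align*}
Conversely, let $Z=(1,X)^\top$. For every $\tau$ there are $\Theta$ and $\Vcal$ such that, if $C_0$ is large enough, the three reverse inequalities hold with $L^{-c}$ in place of $L^c$, for large $n$ and all $m\ge1$.
\end{theorem}

Comparing the terms gives the memory at which the first term, the rate with unlimited memory, is reached.

\begin{corollary}[Memory thresholds]
In the setting of the converse in Theorem~\ref{thm:minimax}, and up to logarithmic factors, the numbers of bits necessary and sufficient for the unlimited-memory rates are
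\[
n^{\max\{2,\,(\kappa-1)r\}/(4r+2)},\qquad
n^{\{(\kappa-1)r-2\}_+/(4r+2)},\qquad
n^{(\kappa-1)_+/4}
\]
for the whole curve, a curve value, and a curve in a fixed spline space, respectively.
\end{corollary}

Thus a nonparametric curve needs essentially only the memory that stores the curve itself if and only if $\kappa\le1+2/r$. For a fixed spline space with $\nu=2$, two derivatives in age allow polylogarithmic memory, while one derivative requires about $n^{1/8}$ bits.

\subsection{Online Grouping and Pointwise Inference}

Suppose each participant has $K$ possibly dependent responses, with $K$ fixed. Each follows a law in $\mathcal P_B$. The parameter of each response consists of a spline block for the predictor's curve and response-specific adjustment coefficients. The true partition $\Gcal_0$ groups the responses with equal spline blocks.

Stack the $K$ parameters and contributions $\Phi$, and let $A$ be the corresponding block diagonal matrix. For a partition $\Gcal$, let the matrix $E_\Gcal$ map the grouped parameter to the stacked one. Write $\vt^\circ=E_{\Gcal_0}\vt_{\Gcal_0}$, $A_{\Gcal_0}=E_{\Gcal_0}^\top AE_{\Gcal_0}$, and $\Phi_{\Gcal_0}=E_{\Gcal_0}^\top\Phi$.

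The final sample size need not be known. Divide the stream into epochs of lengths $n_a=\lceil\exp(\sqrt a)\rceil$, $a=1,2,\ldots$. In epoch $a$, compute the stacked estimator $\widehat\vt_a$ with $n_a^{(\kappa-1)_+/4}(\log n_a)^{c}$ bits per response. At time $n$, sum over completed epochs to form
\[
N=\sum_an_a,\qquad \bar\vt=\frac1N\sum_an_a\widehat\vt_a,\qquad
\widehat\Gamma=\frac1N\sum_an_a^2(\widehat\vt_a-\bar\vt)(\widehat\vt_a-\bar\vt)^\top .
\]
With $\widehat A$ from the last completed epoch, let $(\widehat\Gcal,\check\vt)$ minimize
\begin{equation}
\label{eq:ic}
\tfrac12(\bar\vt-E_\Gcal\vt)^\top\widehat A(\bar\vt-E_\Gcal\vt)+\frac{\log n}{n}\dim(\vt)
\end{equation}
over all partitions and grouped parameters. Then $\check\vt=\widehat\Pi\bar\vt$, where $\widehat\Pi=(E_{\widehat\Gcal}^\top\widehat AE_{\widehat\Gcal})^{-1}E_{\widehat\Gcal}^\top\widehat A$. Put $\widehat\Sigma=\widehat\Pi\widehat\Gamma\widehat\Pi^\top$.

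\begin{theorem}[Online grouping and inference]
\label{thm:group}
Let $K$, $B$, and the joint law be fixed, with each response in $\mathcal P_B$, and let $c$ be large enough. At time $n$ the procedure stores $O\{n^{(\kappa-1)_+/4}L^c\}$ bits. Moreover, $\Pp(\widehat\Gcal=\Gcal_0)\to1$,
\[
\sqrt n(\check\vt-\vt_{\Gcal_0})=A_{\Gcal_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Phi_{\Gcal_0}(O_i)+o_p(1),
\qquad
\widehat\Sigma\xrightarrow{p}A_{\Gcal_0}^{-1}\Var(\Phi_{\Gcal_0})A_{\Gcal_0}^{-1}.
\]
Hence the Wald interval for any curve value with positive limiting variance has asymptotically nominal coverage.
\end{theorem}

This is the expansion that \citet{wmw} obtain from the full data. As in their work, coverage is pointwise in the underlying law.

\section{Discussion}
\label{sec:discussion}

Under C1--C3, inference on an estimated percentile scale does not require an accurate record of that scale. A coarse chart determines the score of most participants. The effect of finer detail can be estimated from small pieces of the chart that are learned and then discarded. Theorem~\ref{thm:minimax} shows that no other use of memory improves the worst-case error by more than logarithmic factors.

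Several limitations remain. The tuning uses the smoothness indices, and the participants must be identically distributed over time. The cases $\kappa\ge2$ and $\nu<2$ are not covered. Theorem~\ref{thm:group} keeps the spline space and the number of responses fixed. Finally, the estimator was designed to establish the rates. Its logarithmic factors are large, and we have not studied it numerically.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We write $c'$ for small positive constants. An event is \emph{negligible} if its probability is $O(e^{-c'L^2})$. A union of polynomially many such events is negligible. All our statistics are bounded by a power of $n$, so negligible events do not affect the moment bounds below.

\section{The Pilot Routine}

\begin{lemma}
\label{lem:pilot}
Let $g$ have a Lipschitz symmetric Jacobian, with eigenvalues in $[1/C,C]$, on a compact convex set of bounded diameter. Let $x^\circ$ be at distance at least $c'$ from the boundary, with $|g(x^\circ)|\le\delta$, where $1/n\le\delta=o(1)$. If every evaluation made satisfies
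\[
|\widehat g(x)-g(x)|\le\delta+\delta^{1/2}|x-x^\circ|,
\]
then $|x_0-x^\circ|\lesssim\delta$ and $|\widehat H-g'(x^\circ)|\lesssim\delta^{1/2}$.
\end{lemma}

\begin{proof}
The map $x\mapsto x-g(x)/C$ is a contraction with factor $1-C^{-2}$. One projected step therefore turns a distance $z$ from $x^\circ$ into at most $(1-C^{-2}/2)z+2\delta/C$. This gives the first claim. The evaluations used for the differences have error $O(\delta)$. Each difference quotient thus has evaluation error and Taylor error $O(\delta^{1/2})$. The final projection does not increase the Frobenius error.
\end{proof}

\section{Accuracy of the Multilevel Score}

\begin{lemma}
\label{lem:score}
Adopt the assumptions of Theorem~\ref{thm:expansion}, with $c$ large. Fix $\vt\in\Theta_B$, and put $u=|\vt-\vt^\circ|+\beta$ and $\ve=\ve_{j_1}$. Compute $\widehat\Psi(\vt)$ from $n'\in[n/L^9,n]$ observations, and let $\bar\Phi$ be the mean of $\Phi$ over them. Then
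\[
\E|\widehat\Psi(\vt)-\Psi(\vt)+\bar\Phi|^2\lesssim\frac n{n'}\left\{L^5(\ve^4+u^2\ve^2)+\frac{u+L^{-5}}{nh}\right\}.
\]
\end{lemma}

\begin{proof}
The definitions give
\begin{equation}
\label{eq:tuning}
k_j\lesssim\ve_j^{-1/\nu}+h\ve_j^{-\kappa},\qquad
\ve_{j_0}\lesssim m_0^{-1/\kappa}+n^{-c'},\qquad
N_{j_1}\le n^{1-c'}.
\end{equation}
The last bound uses $\ve^{-2-1/s}\le n^{\gamma(2+1/s)}$ and $\ve^{-2}/h\le n(nh)^{2\gamma-1}$.

\emph{Step 1: one fit.} Let $Q=U\times I$ have level $j\in[j_0,j_1]$. Polynomial interpolation in each variable, and the fact that $B$ is a polynomial on $I$, give a vector $x^\circ$ and a bounded matrix $\Lambda$ with
\[
|e^\top x^\circ-q|+|\Lambda e-B^\top\lambda_0|\lesssim w_j^\nu+d_j^s\lesssim\ve_j\quad\text{on }Q.
\]
On $Q$, the function $q$ is nearly constant and is bounded away from $0$ and $1$. Hence $x^\circ$ is at distance at least $c'$ from the boundary of the $\ell_1$ ball. Put
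\[
g(x)=\E\xi_Q(O;x)=|Q|^{-1}\int_Qe\,\{F(e^\top x\mid t)-v\}\dd v\dd P_T(t).
\]
By C1, its Jacobian $|Q|^{-1}\int_Qee^\top f(e^\top x\mid t)\dd v\dd P_T$ satisfies the conditions of Lemma~\ref{lem:pilot}, and $|g(x^\circ)|\lesssim\ve_j$.

Both the size and the variance of $\xi_Q$ are $O(1/d_j)$. By Bernstein's inequality, every evaluation has error at most $\ve_j$ outside a negligible event. Lemma~\ref{lem:pilot} then gives
\[
|x_0-x^\circ|\lesssim\ve_j,\qquad \mathsf E:=\mathrm{Id}-g'(x^\circ)\widehat H^{-1}=O(\ve_j^{1/2}).
\]
The Newton iterates remain within $O(\ve_j)$ of $x^\circ$, so their projections are inactive. With $\zeta_i=\widehat g(x_{i-1})-g(x_{i-1})$, Taylor expansion gives
$g(x_i)=\mathsf Eg(x_{i-1})-(\mathrm{Id}-\mathsf E)\zeta_i+O(\ve_j^2)$. Since $\mathsf E^2g(x_0)=O(\ve_j^2)$,
\begin{equation}
\label{eq:newton}
g(x_2)=-\zeta_2+\mathsf E\zeta_2-\mathsf E(\mathrm{Id}-\mathsf E)\zeta_1+O(\ve_j^2).
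\end{equation}

\emph{Step 2: the score of one fit.} Let $\Pp_1,\Pp_2,\Pp_3$ denote averages over the two Newton batches and the scoring batch. Let $P$ denote integration over a new observation. Define
\begin{align*}
f_{Q,3}&=D\,\one\{(V,T)\in Q\}\bigl[\one\{Y\le\widehat q_Q(V,T)\}-\one(R\le V)\bigr],\\
\Delta_Q&=\one(T\in I)\int_UB(T)^\top\lambda_0(v,T)\{\one(R\le v)-v\}\dd v .
\end{align*}
The event $Y\le\widehat q_Q$ is the event $R\le F(\widehat q_Q\mid T)$, and $|F(\widehat q_Q\mid t)-v|\lesssim\ve_j$ on $Q$. Conditions C2 and C3 therefore give $P|f_{Q,3}|^2\lesssim\ve_j|Q|$ and
\begin{align*}
Pf_{Q,3}&=\int_QB(t)^\top\lambda\{v,t;B(t)\vt\}\{F(\widehat q_Q\mid t)-v\}\dd v\dd P_T+O(\ve_j^2|Q|)\\
&=|Q|\{\Lambda g(x_2)+O(\ve_j^2+u\ve_j)\}.
\end{align*}

Next, $P\Delta_Q=0$. Given $T\in I$, the indicators $\one(Y\le e^\top x_1)$ and $\one(R\le v)$ differ with probability $O(\ve_j)$. The Cauchy--Schwarz inequality in $v$ yields
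\[
P\bigl||Q|\Lambda\xi_Q(\cdot\,;x_1)-\Delta_Q\bigr|^2\lesssim\ve_jw_j|Q|.
\]
The terms of \eqref{eq:newton} containing $\mathsf E$ give functions with the same bound, because $|Q||\xi_Q|\lesssim w_j\one(T\in I)$. Consequently, outside a negligible event,
\begin{equation}
\label{eq:cell}
\Pp_3f_{Q,3}=-\Pp_2\Delta_Q+\sum_{i=1}^3(\Pp_i-P)f_{Q,i}+O\{|Q|(\ve_j^2+u\ve_j)\}.
\end{equation}
Here $f_{Q,i}$ is determined before batch $i$. For $i=1,2$, it vanishes unless $T\in I$, and $P|f_{Q,i}|^2\lesssim\ve_jw_j|Q|$. On the right side we set $f_{Q,i}=0$ if an earlier evaluation failed, so these moment bounds always hold.

\emph{Step 3: one round.} The functions $f_{Q,3}$ of one level have disjoint supports. For $i=1,2$, at most $O(1/w_j)$ of the $f_{Q,i}$ are nonzero at any observation. Thus, for any weights $c_Q$ and each $i$,
\begin{equation}
\label{eq:weights}
P\Bigl|\sum_Qc_Qf_{Q,i}\Bigr|^2\lesssim\ve_j\sum_Qc_Q^2|Q|.
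\end{equation}

Let $\mu_j$ be the sum of the expected scores of all level-$j$ fits. Taking expectations in \eqref{eq:cell} gives
\begin{equation}
\label{eq:bias}
|\mu_j-\Psi(\vt)|\lesssim\ve_j^2+u\ve_j .
\end{equation}
A base round has mean $\mu_{j_0}$. A round at level $j>j_0$ has mean $\mu_j-\mu_{j-1}$, because each of its coarse fits has exactly the law of a level-$(j-1)$ fit.

In a round at level $j>j_0$, the oracle terms $D\{\one(R\le V)-\tau\}$ cancel between a cell and its children. So do the terms $\Pp_2\Delta_Q$, since $\Delta_Q$ is additive over children and the sub-batch means average to the batch mean. The weight $c_Q$ of a cell and of its children is $k_{j-1}/m_0$ times the number of times it is drawn. These weights are independent of the data, and
\[
\E c_Q^2\le1+k_j/m_0,\qquad \sum_Qc_Q|Q|\lesssim h.
\]
By \eqref{eq:cell} and \eqref{eq:weights}, the output has second moment at most a constant times
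\begin{equation}
\label{eq:round}
\frac{\ve_j(1+k_j/m_0)}{hN_j}+\ve_j^4+u^2\ve_j^2 .
\end{equation}
The same bound holds for a base round after subtracting
\begin{equation}
\label{eq:linear}
h^{-1}\Pp_3\bigl[D\{\one(R\le V)-\tau\}\bigr]-h^{-1}\Pp_2\sum_Q\Delta_Q .
\end{equation}

\emph{Step 4: all rounds.} Level $j$ completes of order $n'/N_j$ rounds. Each is independent of all but $O(L)$ others. By \eqref{eq:round}, their average, with \eqref{eq:linear} removed at the base level, has variance at most a constant times
\[
\frac n{n'}L^3\left\{\frac{\ve_j}{nh}+\frac{\ve_jk_j}{nhm_0}+\frac{\ve_j^2+u^2}{nd_j}\right\}.
\]
By \eqref{eq:tuning} and $\ve^{3+\kappa}\ge1/(nm_0)$,
\[
\frac{\ve_jk_j}{nhm_0}\lesssim\frac1{nhm_0}+\ve^4,\qquad
\frac{\ve_j^2}{nd_j}\le\frac{\ve_j^{2-1/s}}{nh},\qquad
\frac1{nd_j}\le\ve^2 .
\]
If $c$ is large, then $\ve_{j_0}+\ve_{j_0}^{2-1/s}+1/m_0\le L^{-10}$. Sum the standard deviations over the $O(L)$ levels. The means telescope to $\mu_{j_1}$, and \eqref{eq:bias} bounds the bias.

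It remains to compare the average of \eqref{eq:linear} with $\Psi(\vt)-\bar\Phi$. After centering, replacing $V$ by $Z^\top\alpha(T)$ costs $O\{u/(n'h)\}$ in mean square. All but $O(LN_{j_0})$ observations lie in exactly one scoring batch and one last Newton batch of the base level. Restoring the omitted observations costs $O\{n^{-c'}/(n'h)\}$. This proves the lemma.
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
At any time there are $O(L)$ levels, $O(L)$ active rounds per level, and $O(m_0)$ cells per round. The medians need $O(L^2)$ further numbers. Round all stored numbers to multiples of a large fixed negative power of $n$. The accumulated rounding errors are then absorbed by the evaluation errors in Lemma~\ref{lem:pilot} and by the $O(\ve_j^2)$ terms above. Each number takes $O(L)$ bits, so the total is $O(m_0L^3)$, which is at most $m$.

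By C1 and C2, $\Psi$ satisfies the Jacobian conditions of Lemma~\ref{lem:pilot} on $\Theta_B$. The point $\vt^\circ$ is at distance at least $c'$ from the boundary, and
\[
|\Psi(\vt^\circ)|+|\Psi'(\vt^\circ)-A|\lesssim\beta .
\]
By Lemma~\ref{lem:score}, one pilot run has mean squared error $O[L^{13}\{(nh)^{-1}+\ve^4+u^2\ve^2\}]$. By the inequalities of Chebyshev and Hoeffding, the squared error of a median has the same order outside a negligible event. Lemma~\ref{lem:pilot} therefore applies with the $\delta$ in \eqref{eq:delta}. Outside a negligible event,
\[
|\widetilde\vt-\vt^\circ|\lesssim\delta,\qquad|\widehat A-A|\lesssim\delta^{1/2}.
\]
This proves the claim about $\widehat A$.

Let $\bar\Phi$ refer to the final run, and let $\rho=\widehat\Psi(\widetilde\vt)-\Psi(\widetilde\vt)+\bar\Phi$. Taylor expansion at $\vt^\circ$ gives
\[
|\widetilde\vt-\widehat A^{-1}\widehat\Psi(\widetilde\vt)-\vt^\circ-A^{-1}\bar\Phi|
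\lesssim\beta+\delta^{3/2}+\delta^{1/2}|\bar\Phi|+|\rho|.
\]
By Bernstein's inequality, $\vt^\circ+A^{-1}\bar\Phi\in\Theta_B$ outside a negligible event, so projection does not increase this distance. Apply Lemma~\ref{lem:score} conditionally on the pilot, and use $\ve^2\le\delta$. The mean square is at most a constant times
\[
\beta^2+L^5(\ve^4+\delta^3)+(\delta+L^{-5})/(nh).
\]
Now $(nh)^{-1/2}+\ve^2\le n^{-c'}$ and $\beta/(nh)\le\beta^2+(nh)^{-2}$. Also $\ve^4\lesssim(nm_0)^{-4/(3+\kappa)}+(nh)^{-4\gamma}$, where $4\gamma>1$. These give the stated bound. Replacing $\bar\Phi$ by the mean over all $n$ observations adds $O\{L^{-5}/(nh)\}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
For $\mathcal P_B$, take $h=1$ and $\beta=0$. For a curve value, use local polynomials with $h=n^{-1/(2r+1)}$ and $\beta=Ch^r$. For the whole curve, run local polynomial estimators in parallel on $J$ equal intervals, with $\lfloor m/J\rfloor$ bits each. Up to a power of $L$, the error is
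\[
J^{-r}+(J/n)^{1/2}+\{J/(nm)\}^{2/(3+\kappa)}.
\]
Take $J$ to be the integer part of $\min[n^{1/(2r+1)},\,m/(2L^c),\,(nm)^{2/\{(3+\kappa)r+2\}}]$, with $c$ from Theorem~\ref{thm:expansion}. The hypotheses of that theorem hold once $m$ exceeds a larger power of $L$.
\end{proof}

\section{An Indistinguishability Bound for Streams}

For two measures, write $H^2=\int(\sqrt p-\sqrt{p'})^2$ and $\mathsf T=\int(p-p')^2/(p+p')$. Then $H^2\le\mathsf T\le2H^2$. For probability measures, total variation is at most $H$, and $H^2\le\chi^2$.

Let $\omega_1,\ldots,\omega_k$ be independent fair signs, divided into $J$ nonempty classes called \emph{windows}. Let $\mathcal S$ be a family of nonempty index sets, each contained in one window. The sets have bounded size, and each index lies in boundedly many of them. For a vector $u$, write $u_S=\prod_{j\in S}u_j$. Given $\omega$, the following independent marked Poisson processes of finite rate run during the time interval $[0,2n]$.
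\begin{enumerate}
\item[(i)] For each $j$, there is a \emph{reference process} whose intensity depends only on $\omega_j$. Its two possible intensities per unit time satisfy $H^2\le\varrho$.
\item[(ii)] For each $S\in\mathcal S$, there is a \emph{signal process} of rate $\varrho$ with independent marks $\pm1$.
\item[(iii)] There is a background process whose law does not depend on $\omega$.
\end{enumerate}
Under $P_0$ all signal marks are fair. Under $P_l$ the marks of each $S$ in window $l$ have mean $\eta\omega_S$, and all others are fair. A machine with at most $e^m$ states, $m\ge1$, sees the label and mark of each arrival and updates its state by a randomized rule.

\begin{proposition}
\label{prop:stream}
Suppose $1/n\le\varrho\le1$, $\eta\ge1/n$, $k\le n$, and $k\eta^2\le n^{-c'}$. If
\[
L^{10}n\varrho\eta^2(1+m/J)\to0,
\]
then the total variation distance between the laws of the final state under $P_l$ and $P_0$, averaged over $l=1,\ldots,J$, tends to zero. The convergence is uniform over machines and background processes.
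\end{proposition}

We use the following inequality of \citet{maurer}; see also \citet[Theorem~6.19]{blm}. Let $G\ge0$ be a function of independent variables, and let $G_j$ be its infimum over the $j$th variable. Then, for $v>0$,
\begin{equation}
\label{eq:maurer}
\sum_j(G-G_j)^2\le vG\quad\Longrightarrow\quad\E e^{G/v}\le e^{2\E G/v}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stream}]
\emph{Step 1: hybrids.} Add to reference process $j$ arrivals of rate $\varrho$ that reveal $\omega_j$. The machine ignores them. Divide time into nested dyadic blocks. Those of level $\ell$ have length $\zeta_\ell/\varrho$, where
\[
\zeta_\ell=2^{-\ell}L^2/4,\qquad 0\le\ell\le\ell_*,\qquad\zeta_{\ell_*}\asymp n^{-6}.
\]
Extend time to a whole number of level-$0$ blocks, with the machine idle after $2n$. Then $\ell_*=O(L)$, and level $\ell$ has $O(L^2n\varrho/\zeta_\ell)$ blocks.

Let $\Xcal$ be all reference and background data, and let $\Xcal_I$ be the part in block $I$. Put $a_j^I=\E(\omega_j\mid\Xcal_I)$. In \emph{hybrid $(l,\ell)$}, $\Xcal$ has its usual law. Given $\Xcal$, the signal marks are independent. Those of a set $S$ in window $l$ have mean $\eta a_S^I$ during each level-$\ell$ block $I$, and all others are fair.

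Suppose a sign has prior mean $a$, and new data have densities $p_\pm$ and marginal density $p_a$. The posterior mean is $a+(1-a^2)(p_+-p_-)/(2p_a)$. Since $p_a\ge(1-a^2)(p_++p_-)/4$, its variance is at most $2H^2(p_+,p_-)$. For Poisson processes, $H^2$ is at most the $H^2$ between the intensities. Hence, for a level-$\ell$ block $I$ with parent $I^+$,
\begin{equation}
\label{eq:posterior}
\E(a_j^I)^2\lesssim\zeta_\ell,\qquad
\E(a_j^{I^+}\mid\Xcal_I)=a_j^I,\qquad
\Var(a_j^{I^+}\mid\Xcal_I)\lesssim\zeta_\ell .
\end{equation}

The expected number of signal marks is $O(n^2L^2)$. In hybrid $(l,\ell_*)$ each has expected absolute bias $O(n^{-3})$. This hybrid is therefore within $o(1)$ of $P_0$ in total variation. Outside a negligible event, every sign is revealed in every level-$0$ block. So hybrid $(l,0)$ is within $o(1)$ of $P_l$.

Fix a block $I$ of level $\ell\ge1$, and write $\zeta=\zeta_\ell$. Given $\Xcal$ and a starting state $x$, let $G_{l,x}(I)$ be the divergence $\mathsf T$ between the laws of the state $M$ at the end of $I$ under hybrids $(l,\ell-1)$ and $(l,\ell)$. Steps 2 and 3 prove
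\begin{equation}
\label{eq:block}
\E\max_x\sum_{l=1}^JG_{l,x}(I)\lesssim L^4\zeta\eta^2(m+J).
\end{equation}

For these two steps, condition on $\Xcal_I$, and put $a=a^I$ and $U=a^{I^+}$. The coordinates of $U$ are independent. The rule that maps $x$ and the signals in $I$ to $M$ does not depend on $U$. Let $P_l^u$ be the law of the signals in $I$ when the marks in window $l$ have means $\eta u_S$ and all others are fair. Let $p_{l,x}(u)$ be the resulting law of $M$. Thus $G_{l,x}=\mathsf T\{p_{l,x}(U),p_{l,x}(a)\}$.

Let $\xi_{(j)}$ be the signals of the sets containing $j$. Suppose $u,u'\in[-1,1]^k$ differ only at an index $j$ in window $l$. Then $r_j=\mathrm dP_l^{u'}/\mathrm dP_l^u-1$ is a function of $\xi_{(j)}$. Under $P_l^u$ it has mean zero and variance $e^{O(\zeta\eta^2)}-1\lesssim\zeta\eta^2$. If no signal process has more than $L^2$ arrivals in $I$, then
\begin{equation}
\label{eq:ratio}
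|r_j|\lesssim L^2\eta|u_j-u_j'|.
\end{equation}

\emph{Step 2: a fixed starting state.} Fix $x$ and $l$, and write $p(u)=p_{l,x}(u)$ and $\bar p=\E p(U)$. Let $U'$ be an independent copy of $U$. The Poisson likelihood formula gives
\[
H^2\{\bar p,p(a)\}\le\chi^2(\E P_l^U\,\|\,P_l^a)=\E e^\Xi-1,\qquad
\Xi=\zeta\eta^2\sum_{S\text{ in }l}\frac{(U_S-a_S)(U_S'-a_S)}{1-\eta^2a_S^2}.
\]
The summands are centered, and each is independent of all but boundedly many others. Also $|\Xi|\lesssim k\zeta\eta^2=o(1)$. Hence
\begin{equation}
\label{eq:mixture}
H^2\{\bar p,p(a)\}\lesssim\E\Xi^2\lesssim k\zeta^2\eta^4\lesssim\zeta\eta^2 .
\end{equation}

Let $U^j$ be $U$ with $U_j$ replaced by $a_j$. Convexity of $H^2$ and the Efron--Stein inequality for the vector $\sqrt{p(U)}$ give
\[
\E H^2\{p(U),\bar p\}\le\E H^2\{p(U),p(U')\}\le2\sum_{j\text{ in }l}\E H^2\{p(U),p(U^j)\}.
\]
The signal arrival times have a law that does not depend on $u$. By convexity, it suffices to bound the right side conditionally on them. We may discard the negligible event that some process has more than $L^2$ arrivals. Write $\mathcal I_u$ for mutual information under $P_l^u$, given these times. Bound $H^2$ by $\chi^2$, and use Pinsker's inequality and \eqref{eq:ratio}:
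\[
H^2\{p(U),p(U^j)\}\le\E_{U^j}\bigl[\{\E_{U^j}(r_j\mid M)\}^2\bigr]
\lesssim L^4\eta^2(U_j-a_j)^2\,\mathcal I_{U^j}(\xi_{(j)};M).
\]
The last factor does not depend on $U_j$. By \eqref{eq:posterior}, taking expectations replaces $(U_j-a_j)^2$ by $O(\zeta)$.

For a channel $\mathsf K$, mutual information is the minimum over laws $\mu$ of $\E\,\mathrm{KL}\{\mathsf K(\cdot\mid\xi)\,\|\,\mu\}$. It therefore at most doubles when the input density is multiplied by a factor of at most two. The channel from $\xi_{(j)}$ to $M$ does not involve $u_j$, so $\mathcal I_{U^j}(\xi_{(j)};M)\le2\mathcal I_U(\xi_{(j)};M)$.

Let $\xi_l$ be all signals of window $l$. The $\xi_{(j)}$ can be divided into boundedly many families of independent variables. Information is superadditive over independent inputs, so
\[
\sum_{j\text{ in }l}\mathcal I_U(\xi_{(j)};M)\lesssim\mathcal I_U(\xi_l;M).
\]

Finally, $\log(\mathrm dP_l^U/\mathrm dP_l^0)$ is a sum of $O(kL^2)$ independent terms of size $O(\eta)$ and mean $O(\eta^2)$. Since $k\eta^2\le n^{-c'}$, Hoeffding's inequality shows that the likelihood ratio is at most two outside a $P_l^U$-negligible event. Take $\mu$ to be the equal mixture of the law of $M$ under fair marks and the uniform law on states. Then the divergence from $\mu$ is at most $m+1$ for every input, and
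\[
\mathcal I_U(\xi_l;M)\le2\mathcal I_0(\xi_l;M)+2+O(me^{-c'L^2}).
\]
The law $P_l^0$ is the same for all $l$, and the $\xi_l$ are independent under it. Hence $\sum_l\mathcal I_0(\xi_l;M)\le m$. Together with \eqref{eq:mixture}, these bounds show that $G_x=\sum_lG_{l,x}$ satisfies
\begin{equation}
\label{eq:mean}
\E G_x\lesssim L^4\zeta\eta^2(m+J).
\end{equation}

\emph{Step 3: the worst starting state.} We have
\[
\mathsf T(p,p')=\sup_\varphi\bigl\{\E_p(2\varphi-\varphi^2)-\E_{p'}(2\varphi+\varphi^2)\bigr\}.
\]
The maximizer $\varphi=(p-p')/(p+p')$ satisfies $|\varphi|\le1$ and $\E_p\varphi^2\le\mathsf T(p,p')$. Let $\varphi_l$ be the maximizer for $G_{l,x}$ at $U$. Changing an index $j$ in window $l$ lowers $G_x$ by at most
\[
\bigl|\E_U[\{2\varphi_l(M)-\varphi_l(M)^2\}\,r_j]\bigr|.
\]
Choose one such change for each $j$. Under $P_l^U$, the corresponding $r_j$ are centered, and each is independent of all but boundedly many others. Their covariance matrix thus has norm $O(\zeta\eta^2)$. The squares of the displayed quantities, summed over window $l$, are therefore at most
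\[
C\zeta\eta^2\,\E_U\varphi_l(M)^2\le C\zeta\eta^2G_{l,x}.
\]
So \eqref{eq:maurer} applies to $G_x$ with $v=C\zeta\eta^2$. By Jensen's inequality,
\[
\E\max_xG_x\le v\log\sum_x\E e^{G_x/v}\le2\max_x\E G_x+vm .
\]
With \eqref{eq:mean}, this proves \eqref{eq:block}.

\emph{Step 4: joining the hybrids.} Let $W_{l,\ell}$ be the sum of $G_{l,x}(I)$ over the level-$\ell$ blocks, where $x$ is the actual state at the start of each block. It is a function of $\Xcal$ and the states on the level-$\ell$ time grid. By \eqref{eq:block},
\begin{equation}
\label{eq:total}
J^{-1}\sum_l\E_{P_0}W_{l,\ell}\lesssim L^6n\varrho\eta^2(1+m/J).
\end{equation}

Given $\Xcal$, the states on this grid form a Markov chain. Let $\mathsf P$ and $\mathsf Q$ be its laws under hybrids $(l,\ell)$ and $(l,\ell-1)$. Define $\mathsf Q'$ to use the transitions of $\mathsf Q$ as long as the partial sum of $W_{l,\ell}$, including the current block, is at most $L^{-3}$. Afterwards it uses those of $\mathsf P$. Along every path, the product of the one-step Hellinger affinities of $\mathsf P$ and $\mathsf Q'$ is at least $1-L^{-3}/2$. Hence $H^2(\mathsf P,\mathsf Q')\le L^{-3}$. Since $\mathsf Q'=\mathsf Q$ on paths with $W_{l,\ell}\le L^{-3}$,
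\begin{equation}
\label{eq:stopped}
\int_{\{W_{l,\ell}\le L^{-3}\}}(\mathrm d\mathsf P-\mathrm d\mathsf Q)_+\le L^{-3/2}.
\end{equation}

Couple the trajectories under $P_0$, hybrids $(l,\ell_*),\ldots,(l,0)$, and $P_l$, in this order and with the same $\Xcal$. Between levels $\ell$ and $\ell-1$, use a maximal coupling of the states on the level-$\ell$ grid. If no earlier coupling has failed, the trajectory of hybrid $(l,\ell)$ agrees on that grid with the $P_0$ trajectory, because all earlier grids are finer. By \eqref{eq:stopped}, the first failure occurs at this step with probability at most $L^{-3/2}+P_0(W_{l,\ell}>L^{-3})$.

Sum over the $O(L)$ levels, average over $l$, and apply Markov's inequality with \eqref{eq:total}. The average total variation distance is at most
\[
o(1)+CL^{-1/2}+CL^{10}n\varrho\eta^2(1+m/J),
\]
which tends to zero.
\end{proof}

\section{Proof of the Lower Bounds in Theorem~\ref{thm:minimax}}

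Let $T$ be uniform. Let $X$ be independent of $T$, with an even density $\pi\in C^\infty(\R)$ supported on $[-1,1]$. Choose a smooth $\chi$ supported in $(0,1)$ and a small $a>0$ such that $\chi=1$ on $[\tau-4a,\tau+4a]$ and $a|\chi'|\le1/2$. Let $\Theta$ be the ball of radius $a/4$ about $(\tau,a)$, and let $\Vcal=[\tau-2a,\tau+2a]$. All curves below have the form $\alpha=(\tau,\alpha_2)$.

\emph{Step 1: the terms that remain with known percentiles.} Suppose $|\alpha_2-a|\le a/8$, and give $Y$ the conditional distribution function $y-\alpha_2(t)x\chi(y)$. Then $R=Y$, and \eqref{eq:model} holds. Conditions C1--C3 hold when $\alpha_2$ has bounded H\"older norm of order $r\ge s$.

The Kullback--Leibler divergence between two such laws is at most a constant times the squared $L_2$ distance between their curves. The standard two-point and Assouad arguments \citep[Chapter~2]{tsybakov} give the terms $n^{-1/2}$ and $n^{-r/(2r+1)}$. By the Varshamov--Gilbert bound, this family also contains $2^{4m}$ curves with pairwise $L_2$ distances at least $c'm^{-r}$. The final state carries at most $m$ bits of information. Fano's inequality gives the term $m^{-r}$.

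\emph{Step 2: scales for the remaining terms.} Fix a smooth $g_0:\R\to[0,1]$, supported in $[-1/4,1/4]$, with $g_0(0)=1$.
\begin{itemize}
\item For $\mathcal R_{\rm spline}$, take $\ve=(nmL^{12})^{-1/(3+\kappa)}$, $J=1$, and $g_1=1$.
\item For $\mathcal R_{\rm point}$, take the same $\ve$ and $J$, with $g_1(t)=g_0\{(t-t_0)\ve^{-2/r}\}$.
\item For $\mathcal R_{\rm curve}$, take $\ve=(nmL^{12})^{-1/(3+\kappa+2/r)}$, $J=\lfloor\ve^{-2/r}\rfloor$, and $g_l(t)=g_0(Jt-l+1/2)$.
\end{itemize}
We show that the risk is at least $c'\ve^2$. We may assume that $\ve^2$ exceeds the corresponding terms from Step~1. In all three cases this gives
\begin{equation}
\label{eq:scales}
n^{-1/4}\le\ve\le n^{-c'},\qquad J\le m,\qquad n\ve^{3+\kappa}m/J\lesssim L^{-12}.
\end{equation}
In the last two cases it also gives $n\ve^{4+2/r}\ge1$. With \eqref{eq:scales}, this forces $\kappa>1+2/r$, and so $1/s>2/r$.

Put $w=\ve^{1/\nu}\ge\ve^{1/2}$ and $d=\ve^{1/s}$. In the last two cases $d=o(\ve^{2/r})$. Call a function of $(y,t)$ \emph{regular} if it and each of its derivatives in the variables $(y/w,t/d)$ are bounded uniformly in $n$. Each $g_l$ is regular. Because $w^\nu=d^s=\ve$, the product of $\ve$ and a regular function has bounded H\"older norms of orders $\nu$ and $s$.

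\emph{Step 3: laws with a hidden chart.} Choose a smooth $\phi$ supported on $[-1,1]$ with $\sum_{i\in\mathbb Z}\phi(\cdot-i)^2=1$. Let $\phi_j$ range over the products $\phi(y/w-i)\phi(t/d-i')$ whose supports meet $\Vcal\times[0,1]$. There are $O(\ve^{-\kappa})$ of them, and at most four are nonzero at any point. For independent fair signs $\omega_j$, put
\[
u=\sum_j\omega_j\phi_j .
\]
Then $u$ is regular, $|u|\le4$, and $\E_\omega u=0$. On $\Vcal\times[0,1]$ we have $\E_\omega u^2=1$.

For $\sigma\in\{0,1\}^J$, let $g=\sum_l\sigma_lg_l$ and $\alpha_2=a+\ve^2g$. This curve has bounded H\"older norm of order $r$, and it is constant in the spline case. Define
\[
x_0=\frac{y-\tau}{\alpha_2},\qquad x_*=x_0+\frac{\ve u}{\alpha_2},\qquad z=\frac{\tau+\alpha_2x-y}{\ve}.
\]
Choose smooth compactly supported $\psi_0,\psi_1$ with $\psi_0(z)=1$ and $\psi_1(z)=z$ on $[-5,5]$. Set
\begin{align*}
\Upsilon(y,x,t)&=-x_0u\,\psi_1(z)+\{x_0(u^2-1)-\ve u/\alpha_2\}\psi_0(z),\\
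\varsigma(y,t)&=\int\Upsilon\pi(x)\dd x\Big/\int(x-x_*)^2\pi(x)\dd x .
\end{align*}
For $|x|\le1$, the function $\Upsilon$ vanishes unless $y\in\Vcal$. Hence $\E_\omega\Upsilon=0$. At $x=x_*$ we have $z=u$, and so $\Upsilon=-x_*$. Changing variables from $x$ to $z$ shows that $\varsigma/\ve$ is regular.

Give $Y$ the conditional distribution function
\begin{equation}
\label{eq:hard}
F_{\sigma,\omega}(y\mid x,t)=y+\ve u-ax\chi(y)+\ve^2g\,\{\Upsilon-\varsigma\,(x-x_*)^2\}.
\end{equation}
It equals $y$ near $0$ and $1$, and its density is $1-ax\chi'(y)+O(\ve^{1/2})\ge1/3$. Integrating over $x$ gives $F(y\mid t)=y+\ve u$. The equation $F(y\mid t)=\tau+\alpha_2x$ is therefore equivalent to $x=x_*$. At that point \eqref{eq:hard} equals
\[
\tau+\alpha_2x-ax-\ve^2gx=\tau .
\]
Thus \eqref{eq:model} holds exactly for every $(\sigma,\omega)$.

\emph{Step 4: Conditions C1--C3.} The density $f=1+\ve\partial_yu$ is Lipschitz in $y$, because $\ve/w^2\le1$. The chart solves $q=v-\ve u(q,t)$, and $\ve/w\to0$. Implicit differentiation shows that substituting $y=q(v,t)$ preserves regularity. So $(q-v)/\ve$ is regular, which proves C1.

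Both $\partial_y^2\Upsilon$ and $\partial_x\partial_y\Upsilon$ are $O(\ve^{-2})$. The density of \eqref{eq:hard} is therefore Lipschitz in $(y,x)$. The rank density $b$ is this density divided by $f$ and evaluated at $y=q(v,t)$. It is Lipschitz in $(v,x)$ and bounded above and away from zero. This proves C2.

The representer is
\[
\lambda(v,t;\theta)=\theta_2^{-1}(1,x)^\top\pi(x)\,b(v\mid x,t)\quad\text{at }x=(v-\theta_1)/\theta_2,
\]
which is Lipschitz in $\theta$. At $\theta=\alpha(t)$, this value of $x$ is $x_*$. There $b=1+\ve^2g\,\partial_y\Upsilon/f$, and $\ve\,\partial_y\Upsilon$ evaluated at $x=x_*$ is regular. So $\lambda_0$ is a fixed smooth function of $(v,\alpha_2(t))$ plus $\ve$ times a regular function. This proves C3 for large $C_0$.

\emph{Step 5: reduction to Proposition~\ref{prop:stream}.} The term containing $\varsigma$ contributes $O(\ve^3/w)=O(\ve^{5/2})$ to the density. By \eqref{eq:scales}, $n\ve^5\lesssim\ve^{2-\kappa}\to0$. Removing this term therefore changes the law of the sample by $o(1)$ in total variation.

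At each point, $\ve^2g_l\,\partial_y\Upsilon$, taken with $\sigma_l=1$, is a centered function of at most four signs. Expand it as $\sum_S\omega_Sp_S$ over nonempty sets $S$ of overlapping bumps. Each $p_S$ is $O(\ve)$. It vanishes outside a set $D_S$ on which those bumps are nonzero and $z$ is bounded. With $\mu=\mathrm dy\,\pi(x)\mathrm dx\,\mathrm dt$, we have $\mu(D_S)\lesssim\ve wd=\ve^{1+\kappa}$.

Let window $l$ consist of the bumps that meet the support of $g_l$. These windows are disjoint, because $d=o(1/J)$. The remaining density with respect to $\mu$ is
\[
1-ax\chi'(y)+\sum_j\omega_j\,\ve\,\partial_y\phi_j+\sum_l\sigma_l\sum_{S\text{ in }l}\omega_Sp_S .
\]

Present observations at the arrival times of a unit-rate Poisson process on $[0,2n]$. Outside a negligible event there are at least $n$ arrivals. A counter lets the estimator read the first $n$, with at most $(n+1)2^m$ states in total. The supports above have bounded overlap. For a small constant $c_2$, the stream is therefore the superposition of a background process and independent processes with intensities
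\[
c_2\one_{\operatorname{supp}\phi_j}+\omega_j\,\ve\,\partial_y\phi_j,\qquad
c_2\one_{D_S}+\sigma_l\omega_Sp_S .
\]

Take $\varrho=C\ve^{1+\kappa}$ and $\eta=C\ve$. For a process of the first kind, the two intensities satisfy $H^2\lesssim(\ve/w)^2wd\le\ve^{1+\kappa}$, so it is a reference process. A process of the second kind can be simulated from a signal process whose marks $\xi$ have mean $\sigma_l\eta\omega_S$. At each arrival, emit a point with sub-probability density $(c_2\one_{D_S}+\xi p_S/\eta)/\varrho$, and otherwise emit nothing. This needs no memory.

Fix $\sigma$ with at least $J/2$ zero coordinates. Condition on all signs outside the windows with $\sigma_l=0$, and move their processes into the background. We have $k\eta^2\lesssim\ve^{2-\kappa}$. By \eqref{eq:scales},
\[
L^{10}n\varrho\eta^2\{1+(m+L)/J\}\lesssim L^{-1},
\]
and the other hypotheses of Proposition~\ref{prop:stream} hold as well.

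Let $\mathsf M_\sigma$ be the law of the final state, averaged over $\omega$. Let $\sigma^l$ be $\sigma$ with coordinate $l$ set to one. The proposition shows that the average of $\mathrm{TV}(\mathsf M_\sigma,\mathsf M_{\sigma^l})$ over the zero coordinates $l$ tends to zero, uniformly in such $\sigma$. At least half of all $\sigma$ are of this kind. For $L_2$ loss, the two-point inequality on each window bounds the mean squared error below by
\[
c'\,\frac{\ve^4}{J}\,2^{-J}\sum_\sigma\sum_{l:\sigma_l=0}\{1-\mathrm{TV}(\mathsf M_\sigma,\mathsf M_{\sigma^l})\}\gtrsim\ve^4 .
\]
For a curve value, $J=1$ and the two values at $t_0$ differ by $\ve^2$, so the same bound holds. \qed

\section{Proof of Theorem~\ref{thm:group}}

The quantities $\bar\vt$ and $\widehat\Gamma$ are functions of a fixed number of running sums, which gives the memory bound. For large $c$, Theorem~\ref{thm:expansion} with $h=1$ and $\beta=0$ applies in all late epochs. It shows that $\widehat\vt_a-\vt^\circ$ is the epoch mean of $A^{-1}\Phi$ plus a remainder of root mean square $O\{n_a^{-1/2}(\log n_a)^{-2}\}$. The epoch lengths satisfy
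\[
N/n\to1,\qquad\max_an_a\asymp n/L,\qquad\sum_an_a^{1/2}(\log n_a)^{-2}\lesssim n^{1/2}L^{-3/2}.
\]
By the triangle inequality,
\begin{equation}
\label{eq:average}
\sqrt n(\bar\vt-\vt^\circ)=n^{-1/2}\sum_{i=1}^nA^{-1}\Phi(O_i)+o_p(1).
\end{equation}

Let $\Gamma=\Var(A^{-1}\Phi)$. The matrices $n_a(\widehat\vt_a-\vt^\circ)(\widehat\vt_a-\vt^\circ)^\top$ differ by $o(1)$ in mean absolute value from independent matrices with mean $\Gamma$. Those matrices have bounded variance, because $\Phi$ is bounded. The weights $n_a/N$ tend to zero uniformly, so the weighted average converges in probability to $\Gamma$. Centering at $\bar\vt$ has no limiting effect, since $\max_an_a|\bar\vt-\vt^\circ|^2=o_p(1)$. Hence $\widehat\Gamma\to\Gamma$ in probability.

Consider \eqref{eq:ic}. If $\Gcal$ pools two distinct curves, then $\vt^\circ$ is outside the range of $E_\Gcal$. Its minimized quadratic term is then bounded away from zero with probability tending to one. For $\Gcal_0$ that term is $O_p(1/n)$, by \eqref{eq:average}. A strict refinement of $\Gcal_0$ can therefore gain only $O_p(1/n)$, while its penalty is larger by at least $(\log n)/n$. There are finitely many partitions, so $\Pp(\widehat\Gcal=\Gcal_0)\to1$.

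On this event, $\check\vt-\vt_{\Gcal_0}=\widehat\Pi(\bar\vt-\vt^\circ)$. Since $\widehat A\to A$ in probability, $\widehat\Pi$ converges in probability to $A_{\Gcal_0}^{-1}E_{\Gcal_0}^\top A$. The expansion and the limit of $\widehat\Sigma$ follow from \eqref{eq:average} and the convergence of $\widehat\Gamma$. The central limit theorem gives the coverage. \qed

\end{document}
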